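# Arbitrary Patterns of Sparsity in $l_p$ Minimization for Gaussian Underdetermined Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that $l_p$ minimization finds sparser solutions of $AX=b$ as $p$ decreases. We show that, for an $m\times n$ Gaussian matrix $A$, the global minimizer can depend on $p$ in an essentially arbitrary way. The following conclusions hold with high probability. (1) Let $R,F\subset(0,1)$ be disjoint compact sets, and let $n/m$ and $m/\ln(en/m)$ be large enough. Then some vector, depending on $A$ and having $O_{R,F}(m/\ln(en/m))$ nonzeros, is recovered for every $p\in R$, while for every $p\in F$ all minimizers have $m$ nonzeros. This order of sparsity is optimal. (2) If $m/n\to\delta\in(0,1)$, then the recovery of some vector, depending on $A$, is lost and regained at least $c\,2^{n^{1/3}/\ln n}$ times as $p$ varies. (3) For random signals independent of $A$, with $m/n$ close enough to $1$, the critical fraction of zero entries can approximate a small multiple of any nonnegative continuous function of $p$ on a compact subinterval of $(0,1)$. The density of the nonzero entries can be taken arbitrarily close to the Gaussian density.

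## 1. Introduction

A basic task in compressed sensing is to find a sparse vector $x\in\mathbf R^n$ from $b=Ax$, where $A$ is an $m\times n$ matrix and $m<n$. The direct formulation is
$$(P_0)\qquad \min_X\ \|X\|_0\quad\text{s.t. } AX=b,\tag{1}$$
where $\|X\|_0$ counts the nonzero entries. This problem is NP-hard [2], and it is usually replaced by
$$(P_1)\qquad \min_X\ \|X\|_1\quad\text{s.t. } AX=b.\tag{2}$$
For a Gaussian matrix, with high probability, $(P_1)$ recovers every vector with at most $cm/\ln(en/m)$ nonzeros [3, 4]. Between these two problems lies the nonconvex family
$$(P_p)\qquad \min_X\ \|X\|_p^p=\sum_i|X_i|^p\quad\text{s.t. } AX=b,\qquad 0<p<1.\tag{3}$$
In this paper, optimal always means globally optimal.

Several results favor small exponents: (1) if $(P_q)$ recovers *all* $k$-sparse vectors, then so does $(P_p)$ for $p<q$ ([5], see also [6]); (2) the sufficient number of Gaussian measurements depends less and less on $n$ as $p\to0$ [7]; (3) for a fixed system, $(P_p)$ solves $(P_0)$ when $p$ is small [8]. The experiments in [9, 10] suggest that the solution also becomes sparser for *individual* signals as $p$ decreases.

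Li, Peng, and Yue [1] asked whether this observation is a theorem. They gave a $3\times4$ counterexample. They then studied monotonicity, and the intervals on which the solution is constant, below a constant $\gamma(A,b)$ that depends on the system. The closest result for random matrices is due to Wang, Xu, and Tang [11], who also gave an explicit counterexample. They showed that, as $m/n\to1$, all vectors with a given support and sign pattern are recovered up to the ratio $k/n=1$ by $(P_1)$, but only up to $2/3$ by each $(P_p)$ with $p<1$. This does not distinguish between exponents in $(0,1)$. Further threshold bounds are given in [12], and the replica analysis in [13] predicts a common transition for all $p<1$.

These works leave open how much order among the exponents survives when the matrix is random. We prove the following conclusions for Gaussian matrices, each with high probability.

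(1) *Every pattern occurs.* Recovery and failure can be prescribed on any two disjoint compact subsets of $(0,1)$ by a suitable signal depending on $A$. If $n/m$ and $m/\ln(en/m)$ are large, the signal has $O(m/\ln(en/m))$ nonzeros of comparable size, with constants depending on the two sets (Theorem 10). Thus every pattern appears within a constant factor of the sparsity at which all exponents succeed. With more nonzeros, every pattern occurs at every limiting ratio $m/n\to\delta\in(0,1)$ (Corollary 13).

(2) *Recovery can alternate superpolynomially often.* If $m/n\to\delta\in(0,1)$, there is a right-hand side, depending on $A$, whose unique sparsest solution is lost and regained at least $c\,2^{n^{1/3}/\ln n}$ times (Theorem 15).

(3) *The phase transition can have any shape.* Let the signal have independent entries and be independent of $A$, as in phase diagram experiments. For a suitable nearly Gaussian law of the nonzero entries, and $m/n$ close to $1$, the critical fraction of zeros follows any prescribed nonnegative continuous function on a compact interval of exponents, up to scaling and a small error (Theorem 6).

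The main new ingredient is a combination of three frequencies that singles out one exponent at all scales simultaneously (Lemma 4). We combine it with two ways of embedding a prescribed system in a Gaussian matrix. Several devices are borrowed. Very large entries were used to make coordinates almost free of cost in [11]. The expansion in Theorem 10 is a form of the $l_p$ quotient property of [14], derived here by Maurey's sampling argument [15]. Forcing binary variables by $|z|^p+|1-z|^p$ is standard in hardness proofs [16]. Exponentially long solution paths are known for the regularization parameter of the Lasso with specially constructed matrices [17].

## 2. The Sparsity of Gaussian Linear Systems as a Function of $p$

Throughout, $I=[p_0,p_1]$ with $0<p_0<p_1<1$, and $R,F$ are disjoint compact subsets of $I$. A matrix is *Gaussian* if its entries are independent $N(0,1)$ variables. We write $A_S$ and $h_S$ for restrictions to an index set $S$, and $A^\dagger$ for the pseudoinverse. Put
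$$\Delta_p(x,h)=\|x+h\|_p^p-\|x\|_p^p .$$
With $b=Ax$, we say that $(P_p)$ *recovers* $x$ if $\Delta_p(x,h)>0$ for all nonzero $h\in\ker A$, and *misses* $x$ if $\Delta_p(x,h)<0$ for some $h\in\ker A$. The vector $x$ *realizes* $(R,F)$ if it is recovered for all $p\in R$ and missed for all $p\in F$. It is *isolated* if $\|x\|_0<m$ and every other solution has at least $m$ nonzeros.

For $0<p\le1$ we often use
$$\big||a+t|^p-|a|^p\big|\le\min\{|t|^p,\ |a|^{p-1}|t|\}.\tag{4}$$
We also use Hölder's inequality $\|w\|_p^p\le\|w\|_0^{1-p/q}\|w\|_q^p$ for $q=1,2$.

**Lemma 1** (see [4, Theorem 9.26], [18, Proposition A.3], and [4, Chapter 11], respectively). *Let $\Gamma$ be an $r\times k$ Gaussian matrix with extreme singular values $s_{\min},s_{\max}$.*

*(1) If $k\le r$ and $u>0$, each of the events $s_{\min}<\sqrt r-\sqrt k-u$ and $s_{\max}>\sqrt r+\sqrt k+u$ has probability at most $e^{-u^2/2}$.*

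*(2) If $2\le k\le r/2$, then $\mathbf P(s_{\min}\le\gamma\sqrt r)\le(2e\gamma)^{r/2}$.*

*(3) If $k\ge2r$, then with probability at least $1-e^{-cr}$ every $y\in\mathbf R^r$ equals $r^{-1/2}\Gamma w$ for some $w$ with $\|w\|_1\le C(r/\ln(ek/r))^{1/2}\|y\|_2$. Here $c,C>0$ are absolute.*

**Lemma 2.** *(1) For $p<1$, every optimal solution has at most $m$ nonzeros. If $x$ is recovered for all $p\in R$, there is $\theta\in(0,1]$ such that $\Delta_p(x,h)\ge\theta\|h\|_p^p$ for all $p\in R$ and $h\in\ker A$.*

*(2) Suppose that any $m$ columns of $A$ are independent, $\|x\|_0<m$, and $x$ realizes $(R,F)$. Then an arbitrarily small change of its nonzero entries gives an isolated vector that realizes $(R,F)$.*

*(3) If $A$ has a density, a fixed $x$ with $\|x\|_0<m$ is almost surely isolated.*

*Proof.* (1) Let $x$ be optimal with support $S$. If a nonzero $h\in\ker A$ were supported in $S$, then $\|x+th\|_p^p$ would be strictly concave near $t=0$, contradicting optimality. Hence $A_S$ is injective and $|S|\le m$. It follows that $\|h_{S^c}\|_p^p\ge c\|h\|_p^p$ on $\ker A$, uniformly for $p\in I$. By (4), the ratio $\Delta_p(x,h)/\|h\|_p^p$ is at least $c/2$ for small $h$. It is at least $1/2$ for large $h$. Compactness handles the remaining pairs $(p,h)$.

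(2) The function $\phi_p(t)=|t+1|^p-|t|^p$ is continuous and vanishes at infinity, uniformly for $p\in I$. Hence $\sup_{p,t}|\phi_p(\lambda t)-\phi_p(t)|\to0$ as $\lambda\to1$. Since $|a+t|^p-|a|^p=|t|^p\phi_p(a/t)$, the margin in (1) survives small changes of the nonzero entries, with $\theta/2$ in place of $\theta$. Missing on $F$ survives by continuity and compactness.

Let $S$ be the support of $x$, and let $|S'|<m$. If $S\subset S'$, then $x$ is the only solution supported in $S'$. Otherwise, the condition $Ax\in\operatorname{range}A_{S'}$ defines a proper subspace of $\mathbf R^S$. We avoid these finitely many subspaces.

(3) Argue as in the last paragraph. If $j\in S\setminus S'$, condition on all columns except the $j$th to see that $Ax\in\operatorname{range}A_{S'}$ has probability zero. □

Thus, if an isolated $x$ realizes $(R,F)$, the optimal solution is the unique sparsest solution for $p\in R$, and every optimal solution has exactly $m$ nonzeros for $p\in F$.

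*Example 3.* Let $A$ be a $3\times4$ matrix whose kernel is spanned by $h=(1,-1,\frac1{16},\frac1{16})^T$, and let $x=(1,1,0,0)^T$. The solutions with at most three nonzeros are $x$ and $x\pm h$, and
$$\Delta_p(x,\pm h)=2\cdot16^{-p}-(2-2^p).$$
This is positive at $p=1/4$ and $p=1$, and negative at $p=1/2$. The cost of filling the zeros competes with the gain from merging two entries. We now show that such a gain can be given any dependence on $p$.

### 2.1. Phase Transitions of Any Shape

Let $G\sim N(0,1)$ be independent of a random variable $Y$, and put
$$\Psi_Y(p,\sigma)=\frac{\mathbf E\big(|Y+\sigma G|^p-|Y|^p\big)}{\sigma^p\,\mathbf E|G|^p},\qquad\sigma>0 .$$
By (4), this is the mean of a function of $Y$ bounded by $1$ in modulus. Let $Y_\zeta$ equal $0$ with probability $\zeta$ and $Y$ otherwise. Then $\Psi_{Y_\zeta}=\zeta+(1-\zeta)\Psi_Y$.

**Lemma 4.** *Let $f:I\to[0,1]$ be continuous and $0<\eta<1$. There are $\kappa\in(0,\eta)$, a finite set $\Sigma\subset(0,\infty)$, and a symmetric $Y$ whose density lies between $1-\eta$ and $1+\eta$ times the standard Gaussian density, with the following properties. For $p\in I$, $\zeta\in[0,1]$, and $\theta=\kappa\eta/3$,*

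*(1) if $\zeta\ge\kappa(f(p)+\eta)$, then $\Psi_{Y_\zeta}(p,\sigma)\ge\theta$ for all $\sigma>0$;*

*(2) if $\zeta\le\kappa(f(p)-\eta)$, then $\Psi_{Y_\zeta}(p,\sigma)\le-\theta$ for some $\sigma\in\Sigma$.*

*Proof.* Put $\nu=\eta/3$. The function $|t|^p$ is a constant multiple of $\int_0^\infty(1-\cos t\xi)\xi^{-1-p}d\xi$. Hence a symmetric $Y$ with characteristic function $\varphi_Y$ satisfies
$$\Psi_Y(p,\sigma)=\int_0^\infty\varphi_Y(\xi)K_p(\sigma\xi)\frac{d\xi}{\xi},\qquad K_p(t)=c_p\,t^{-p}\big(1-e^{-t^2/2}\big),\tag{5}$$
where $c_p$ is fixed by $\int_0^\infty K_p(t)\,dt/t=1$. Uniformly for $p\in I$, the functions $K_p(t)$ and $tK_p'(t)$ are bounded, and $K_p(t)\to0$ as $t\to0$ or $t\to\infty$. Let $M_p=K_p(\sigma_p)$ be the maximum of $K_p$. It is continuous in $p$.

Firstly, we single out an exponent $q\in I$. For $\varepsilon>0$ and $\Lambda>1$, put
$$W_q(p,\sigma)=\frac{f(q)}{M_q}\Big[K_p(\sigma)-\varepsilon\Lambda^{2-q}K_p(\sigma/\Lambda)-\varepsilon\Lambda^{q}K_p(\sigma\Lambda)\Big].$$
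At $p=q$, the two subtracted terms have sum at most $\varepsilon c_q(\sigma^{2-q}+\sigma^{-q})$. So we can fix $\varepsilon$ such that $W_q(q,\sigma_q)>f(q)-\nu/4$ for every $\Lambda$.

Since $1-e^{-u}$ increases and $(1-e^{-u})/u$ decreases,
$$K_p(\sigma\Lambda)\ge\Lambda^{-p}K_p(\sigma),\qquad K_p(\sigma/\Lambda)\ge\Lambda^{p-2}K_p(\sigma).$$
Therefore, for every $\sigma$,
$$W_q(p,\sigma)\le\frac{f(q)}{M_q}K_p(\sigma)\big(1-\varepsilon\Lambda^{|p-q|}\big).\tag{6}$$
In a neighborhood of $q$ we have $f(q)M_p/M_q\le f(p)+\nu/4$. Fix $\Lambda$ so large that the right side of (6) is nonpositive outside this neighborhood. Then $W_q(p,\sigma)\le f(p)+\nu/4$ for all $p\in I$ and $\sigma>0$.

Secondly, we combine the exponents. By compactness there are $q_1,\dots,q_r$ such that each $p\in I$ satisfies $W_{q_i}(p,\sigma_{q_i})>f(p)-\nu/4$ for some $i$. Choose a compact interval in $(0,\infty)$ that contains all $\sigma_{q_i}$ and outside which all $|W_{q_i}(p,\cdot)|$ are at most $\nu/(4r)$. Let $B$ exceed the ratio of its endpoints, and put
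$$W(p,\sigma)=\sum_iW_{q_i}(p,B^i\sigma),\qquad\Sigma_0=\{B^{-i}\sigma_{q_i}:1\le i\le r\}.$$
For each $\sigma$, at most one $B^i\sigma$ lies in the interval. Thus
$$\sup_{\sigma>0} W(p,\sigma)\le f(p)+\frac\nu2,\qquad\max_{\sigma\in\Sigma_0}W(p,\sigma)\ge f(p)-\frac\nu2.\tag{7}$$
By construction, $W(p,\sigma)=\sum_j\alpha_jK_p(\sigma\xi_j)$ is a finite sum in which $\alpha_j\in\mathbf R$ and $\xi_j>0$ do not depend on $p$ or $\sigma$.

Thirdly, we construct $Y$. Fix $\beta>0$ with $\beta\sum_j|\alpha_j|\xi_j\le\eta/2$. For large $\rho$, let $Y$ have density
$$\frac{e^{-y^2/2}}{Z\sqrt{2\pi}}\Big(1-\beta\sum_j\alpha_j\xi_j\cos(\rho\xi_jy)\Big).$$
The normalizing constant $Z$ tends to $1$ as $\rho\to\infty$, which gives the density bounds. Moreover,
$$Z\varphi_{\rho Y}(\xi)=e^{-\rho^2\xi^2/2}-\frac\beta2\sum_j\alpha_j\xi_j\Big(e^{-\rho^2(\xi-\xi_j)^2/2}+e^{-\rho^2(\xi+\xi_j)^2/2}\Big).$$
Insert this into (5). The function $K_p(\sigma\xi)/\xi$ has integral $1$, and it is bounded and Lipschitz on $[\xi_j/2,2\xi_j]$, uniformly in $p$ and $\sigma$. With $\kappa=\beta\sqrt{\pi/2}/(Z\rho)$ we obtain, uniformly in $p$ and $\sigma$,
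$$\Psi_Y(p,\sigma/\rho)=\Psi_{\rho Y}(p,\sigma)=\frac{(\rho^2+\sigma^2)^{p/2}-\rho^p}{Z\sigma^p}-\kappa\big(W(p,\sigma)+O(1/\rho)\big).$$
The first term on the right is nonnegative. On $\Sigma_0$ it is $O(\rho^{p_1-2})=o(\kappa)$. Take $\rho$ large and $\Sigma=\Sigma_0/\rho$. Then $\kappa\le\nu$, and (7) gives
$$\inf_{\sigma>0}\Psi_Y(p,\sigma)\ge-\kappa(f(p)+\nu),\qquad\min_{\sigma\in\Sigma}\Psi_Y(p,\sigma)\le-\kappa(f(p)-\nu).$$
In case (1), this yields $\Psi_{Y_\zeta}\ge2\kappa\nu$. In case (2) we have $\zeta\le\nu$, so $\min_\Sigma\Psi_{Y_\zeta}\le-2\kappa\nu+\zeta\kappa\le-\kappa\nu$. □

**Lemma 5.** *For every random variable $Y$ and every $\theta>0$ there is $c>0$ with the following property. Let $\zeta\in[0,1]$ and $1\le d\le ct$. Let $x\in\mathbf R^t$ have independent entries distributed as $Y_\zeta$, and let $\Gamma$ be an independent $t\times d$ Gaussian matrix. With probability at least $1-e^{-ct}$, we have $\|\Gamma\|\le3\sqrt t$ and*
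$$\left|\frac{\Delta_p(x,\Gamma u)}{t\|u\|_2^p\,\mathbf E|G|^p}-\Psi_{Y_\zeta}(p,\|u\|_2)\right|\le\frac\theta2\qquad(u\ne0,\ p\in I\cup\{1\}).$$

*Proof.* The function $\sigma^{-p}(|y+\sigma g|^p-|y|^p)$ is bounded in modulus by $1+|g|$. For each $(y,g)$, it extends continuously to the compact parameter set $(p,\sigma)\in(I\cup\{1\})\times[0,\infty]$. By dominated convergence, this set has a finite cover by neighborhoods on which the supremum and infimum of the function differ arbitrarily little in mean. We choose one cover for both $(y,g)=(0,G)$ and $(y,g)=(Y,G)$, so it works for every $\zeta$.

Apply the subgaussian Hoeffding inequality to these finitely many suprema and infima. For a fixed unit vector $v$, this gives the asserted estimate with error $\theta/4$, for all $p$ and all $u=\sigma v$ with $\sigma>0$. The exceptional probability is at most $C'e^{-c't}$, with $C',c'$ independent of $\zeta$.

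By Lemma 1(1), $\|\Gamma\|\le3\sqrt t$ except with probability $e^{-t/2}$. In that case $\|v-v'\|_2\le\varepsilon$ implies
$$|\Delta_p(x,\sigma\Gamma v)-\Delta_p(x,\sigma\Gamma v')|\le\sigma^p\|\Gamma(v-v')\|_p^p\le t\sigma^p(3\varepsilon)^p.$$
Fix a small $\varepsilon$, and take a union bound over an $\varepsilon$-net of the sphere with at most $(3/\varepsilon)^d$ points. The lemma follows for small $c$. □

**Theorem 6.** *Let $f,\eta,Y,\kappa$ be as in Lemma 4. There is $c\in(0,\kappa\eta/2)$ with the following property. Let $1\le n-m\le cn$ and $\zeta\in[0,1]$. Let $A$ be Gaussian, and let $x$ be independent of $A$, with independent entries distributed as $Y_\zeta$. With probability at least $1-e^{-cn}$, simultaneously for all $p\in I$,*

*(1) $(P_p)$ recovers $x$ if $\zeta\ge\kappa(f(p)+\eta)$;*

*(2) $(P_p)$ misses $x$ if $\zeta\le\kappa(f(p)-\eta)$;*

*(3) $(P_1)$ recovers $x$ if $\zeta\ge\kappa\eta$.*

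*Proof.* The kernel of $A$ is distributed as the range of an $n\times(n-m)$ Gaussian matrix. So (1) and (2) follow from Lemmas 4 and 5. Jensen's inequality gives $\Psi_Y(1,\sigma)\ge0$. Hence $\Psi_{Y_\zeta}(1,\sigma)\ge\zeta$, and (3) follows from Lemma 5. □

In particular, any ranking of finitely many exponents in $(0,1)$ occurs for some nearly Gaussian law. For $\zeta\ge\kappa\eta$, the signal is isolated with probability tending to $1$, by Lemma 2(3). So in case (2) it is the unique sparsest solution that is missed.

**Corollary 7.** *There is $L=L(R,F)\ge1$ such that, for every integer $t\ge L$, there are $y,g\in\mathbf R^t$ with $0<\|g\|_2\le3\sqrt t$, with all nonzero $|y_i|$ in $[1/L,L]$, and with*
$$\Delta_p(y,ug)\ge\frac{\|ug\|_p^p}{L}\quad(p\in R,\ u\in\mathbf R),\qquad\min_{0\le\sigma\le L}\Delta_p(y,\sigma g)\le-\frac tL\quad(p\in F).$$

*Proof.* Apply Lemma 4 with $f=0$ on $R$, $f=1$ on $F$, $\eta=1/3$, and $\zeta=\kappa/2$. For large $L_0$, conditioning $Y$ on $1/L_0\le|Y|\le L_0$ changes $\Psi_{Y_\zeta}$ by at most $\theta/4$. Apply Lemma 5 to the conditioned law with $d=1$, and let $(y,g)$ be an outcome of $(x,\Gamma)$ in the resulting event. The claims follow because $\|g\|_p^p\le3t$. □

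### 2.2. Every Pattern at the Optimal Order of Sparsity

We shall place $y$ on a set $T$ of columns and choose further columns $J$ that almost cancel $A_Tg$. The next lemma makes the coordinates in $J$ almost free of cost, while limiting what a competitor can gain from them.

**Lemma 8.** *Let $J$ be partitioned into sets $J_1,J_2,\dots$ of size at most $a$. Let $H\ge1$ and $x_j=2^lH$ for $j\in J_l$. There is $C_I\ge1$, depending only on $I$, such that for all $p\in I$ and all $h$,*
$$|\Delta_p(x_J,h_J)|\le H^{p_1-1}\|h_J\|_1,\qquad\Delta_p(x_J,h_J)\ge-C_I\,a^{1-p}\max_l\|h_{J_l}\|_1^p.$$

*Proof.* The first bound follows from (4). Put $\tau=\max_l\|h_{J_l}\|_1/a$. By (4), a group whose entries equal $z$ contributes at least $-a\min\{z^p,z^{p-1}\tau\}$. Summing separately over $z\le\tau$ and $z>\tau$ gives the second bound, with $C_I=(1-2^{-p_0})^{-1}+(1-2^{p_1-1})^{-1}$. □

Call a matrix $B$ *$s$-bounded* if every submatrix with at most $s$ columns has norm at most $2$. If $E$ indexes the $s$ entries of $w$ of largest modulus, then such a matrix satisfies
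$$\|B_{E^c}w_{E^c}\|_2\le2s^{1/2-1/p}\|w\|_p.\tag{8}$$
To see this, split $w$ into consecutive blocks $E=E_0,E_1,\dots$ of size $s$, in decreasing order of modulus. Then $\|w_{E_{j+1}}\|_2\le s^{1/2-1/p}\|w_{E_j}\|_p$ and $\sum_j\|w_{E_j}\|_p\le\|w\|_p$.

Suppose that
$$s\le n,\qquad s\ln(en/s)\le r/100.\tag{9}$$
Then $s\le r/100$ and $\binom ns\le e^{r/100}$. By Lemma 1(1), a Gaussian matrix with $r$ rows and at most $n$ columns, divided by $\sqrt r$, is $s$-bounded with probability at least $1-e^{-r/3}$.

**Lemma 9.** *Assume (9) and $t\le s/400$. Fix a subspace $N\subset\mathbf R^t$, a subspace $V\subset\mathbf R^r$ of dimension at most $r/2$, and an $s$-bounded matrix $B$ with $r$ rows and at most $n$ columns. Let $\Gamma:N^\perp\to\mathbf R^r$ be a Gaussian matrix divided by $\sqrt r$. With probability at least $1-e^{-r/100}$, the following holds for all $p\in I$, $y\in\mathbf R^t$, and $\theta\in(0,1]$. If*
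$$u\in N,\quad z\in N^\perp,\quad\Gamma z+Bw\in V,\quad\Delta_p(y,u)\ge\theta\|u\|_p^p,$$
*then*
$$\Delta_p(y,u+z)+\|w\|_p^p\ge\frac\theta2\big(\|u+z\|_p^p+\|w\|_p^p\big).$$

*Proof.* Pad $B$ with zero columns if necessary. For each set $E$ of $s$ columns, project $\Gamma$ onto $(V+\operatorname{range}B_E)^\perp$, which has dimension at least $0.49r$. By Lemma 1(1), the projection has smallest singular value at least $0.7-0.1-0.2=0.4$, except with probability $e^{-r/50}$. Take a union bound over $E$.

Now let $E$ index the $s$ largest entries of $w$. Projecting the relation $\Gamma z+Bw\in V$ and using (8), we get $\|z\|_2\le5s^{1/2-1/p}\|w\|_p$. Hence
$$\|z\|_p^p\le5(t/s)^{1/2}\|w\|_p^p\le\tfrac14\|w\|_p^p .$$
It remains to observe that
$$\Delta_p(y,u+z)\ge\theta\|u\|_p^p-\|z\|_p^p\ge\theta\|u+z\|_p^p-2\|z\|_p^p.\qquad□$$

**Theorem 10.** *For any disjoint compact sets $R,F\subset(0,1)$ there are $C_1,C_2\ge2$ with the following property. Let $A$ be an $m\times n$ Gaussian matrix with $n\ge C_2m$ and $m\ge C_2\ln(en/m)$. With probability at least $1-e^{-m/C_2}$, there is an isolated $x$ that realizes $(R,F)$ and satisfies*
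$$\|x\|_0\le\min\Big\{\frac m2,\ \frac{C_1m}{\ln(en/m)}\Big\},\qquad\frac1{C_1}\le|x_i|\le C_1\ \text{ whenever }x_i\ne0.$$

*Proof.* Choose $I\supset R\cup F$, and divide $A$ by $\sqrt m$. Let $s$ be the largest integer satisfying (9) with $r=m$. It lies between two absolute multiples of $m/\ln(en/m)$. Let $T$ consist of the first $t=\lfloor s/400\rfloor$ indices. For large $C_2$ we have $t\ge\max\{L,s/800\}$. Take $y,g$ from Corollary 7 and put $v=A_Tg$.

Firstly, we construct a null vector. Outside an event of exponentially small probability in $m$, the following hold:

* $A_{T^c}$ is $s$-bounded and $\|v\|_2\le6\sqrt t\le\sqrt s$;
* every $v'\in\mathbf R^m$ equals $Aw$ for some $w$ supported in $T^c$ with $\|w\|_1\le D\sqrt s\|v'\|_2$.

Here $D$ is an absolute positive integer, given by Lemma 1(3). Both properties depend only on $(v,A_{T^c})$.

Such a $w$ is the mean of a random vector with values among $\pm\|w\|_1e_j$, $j\in T^c$. The average $w'$ of $16D^2s$ independent copies satisfies
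$$\mathbf E\|Aw'-v'\|_2^2\le\frac{4\|w\|_1^2}{16D^2s}\le\frac{\|v'\|_2^2}4.$$
So some outcome $w'$ halves the residual. Starting from $v'=-v$ and iterating, we obtain $w_0,w_1,\dots$, supported in $T^c$, with
$$\sum_lAw_l=-v,\qquad\|w_l\|_0\le16D^2s,\qquad\|w_l\|_1\le2^{-l}D\sqrt s\|v\|_2.$$
By Hölder's inequality,
$$\|w_l\|_p^p\le16D^2s\big(2^{-l}\|v\|_2/\sqrt s\big)^p.\tag{10}$$
Let $J$ be the union of the supports of $w_0,\dots,w_{M-1}$, and let $Q=(T\cup J)^c$. We make these choices using only $(v,A_{T^c})$. The vector $h^*=g+\sum_lw_l$ lies in $\ker A$ and satisfies
$$h_T^*=g,\qquad\|h_J^*\|_1\le2Ds,\qquad\|h_Q^*\|_p^p\le\frac{16D^2s\,2^{-Mp_0}}{1-2^{-p_0}}.$$
Put $x_T=y$ and $x_Q=0$. Define $x_J$ as in Lemma 8, with $a=\lfloor\alpha s\rfloor$ and as few groups as possible. The constants $M,H,\alpha$ are chosen below and depend only on $R,F$.

Secondly, let $p\in F$. For some $\sigma\in[0,L]$,
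$$\Delta_p(x,\sigma h^*)\le-\frac{s}{800L}+2LDsH^{p_1-1}+L\|h_Q^*\|_p^p.$$
Fix $M$ and $H$ so large that this is negative. Then $x$ is missed on $F$. Fix an integer $K$, depending only on $M$ and $D$, with $|T\cup J|+s\le Ks$. For large $C_2$ we have $Ks\le m/2$.

Thirdly, let $p\in R$. The restriction $\Gamma$ of $A_T$ to $g^\perp$ is independent of $(v,A_{T^c})$. Condition on the latter, and apply Lemma 9 with
$$N=\mathbf Rg,\qquad B=A_Q,\qquad V=\mathbf Rv+\operatorname{range}A_J.$$
If $h\in\ker A$ and $h_T=u+z$ with $u\in N$ and $z\in N^\perp$, then $\Gamma z+A_Qh_Q\in V$. Therefore
$$\Delta_p(x_{J^c},h_{J^c})\ge\frac1{2L}\|h_{J^c}\|_p^p\qquad(h\in\ker A).\tag{11}$$

It remains to control the coordinates in $J$. There are at most $e^{Km/100}$ sets of $Ks$ columns. By Lemma 1(2), there is $\gamma=\gamma(K)\in(0,1)$ such that all the corresponding submatrices have smallest singular value at least $\gamma$, except with probability $e^{-m}$. Apply this to $T\cup J\cup E$, where $E$ indexes the $s$ largest entries of $h_Q$. By (8),
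$$\|h_J\|_2\le(2/\gamma)s^{1/2-1/p}\|h_Q\|_p .$$
Since $\|h_{J_l}\|_1\le\sqrt a\|h_J\|_2$, Lemma 8 gives
$$\Delta_p(x_J,h_J)\ge-C_I\frac2\gamma\sqrt\alpha\,\|h_Q\|_p^p\ge-\frac1{4L}\|h_Q\|_p^p$$
for a small constant $\alpha\in(0,1)$. A nonzero null vector has $h_{J^c}\ne0$. Together with (11), this shows that $x$ is recovered on $R$.

Finally, take $C_2$ so large that $\alpha s\ge1$. There are then at most $2K/\alpha+1$ groups, so the nonzero entries of $x$ are bounded above and below in modulus by constants. Also $\|x\|_0\le Ks$. Lemma 2(2) makes $x$ isolated. □

If $F$ is nonempty, the order of sparsity cannot be lowered. Indeed, with high probability, all vectors with at most $cm/\ln(en/m)$ nonzeros are recovered for every $p\le1$ [4, 5].

The signal in Theorem 10 depends on $A$. It can be fixed in advance if the covariance of the rows is changed in a single direction.

**Corollary 11.** *There are $\varepsilon\in(0,1)$ and $C$, depending only on $R,F$, with the following property. If $n\ge3m$ and $m\ge C\ln(en/m)$, there are a deterministic unit vector $\hat g$ and a deterministic $x$ with $\|x\|_0\le m/\ln(en/m)$ such that, for Gaussian $A_0$, the vector $x$ is isolated and realizes $(R,F)$ for $A=A_0(\mathrm{Id}-(1-\varepsilon)\hat g\hat g^T)$ with probability at least $1-e^{-m/C}$.*

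*Proof.* Repeat the proof with $\hat g=g/\|g\|_2$, extended by zeros, and $J=\emptyset$. Now $\|v\|_2\le\varepsilon\sqrt s$, so (10) gives $\|h_Q^*\|_p^p=O(s\varepsilon^{p_0})$. Hence $x$ is missed on $F$ when $\varepsilon$ is small. Recovery on $R$ follows from (11), and $x$ is isolated by Lemma 2(3). □

To reach other ratios $m/n$, we eliminate columns. Let $A_J$ be injective with $|J|=m-r$, and let the columns of $U_J$ be an orthonormal basis of $(\operatorname{range}A_J)^\perp$, chosen as a function of $A_J$. Put $A/J=U_J^TA_{J^c}$. Call $J$ *admissible* if all entries of $A_J^\dagger A_{J^c}$ have modulus at most $\beta_I=(2C_I)^{-1/p_0}$.

**Lemma 12.** *(1) If $J$ is admissible and $x'$ realizes $(R,F)$ for $A/J$, then some $x$ with $x_{J^c}=x'$ realizes $(R,F)$ for $A$.*

*(2) Let $A$ be Gaussian, let $J$ be fixed, and let $r/\ln n\to\infty$. Then $J$ is admissible with probability $1-o(1)$, and $A/J$ is a Gaussian matrix independent of this event.*

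*Proof.* (1) The map $h\mapsto h'=h_{J^c}$ is a bijection from $\ker A$ to $\ker(A/J)$, and $h_J=-A_J^\dagger A_{J^c}h'$. So $\|h_J\|_\infty\le\beta_I\|h'\|_1\le\beta_I\|h'\|_p$. Define $x_J$ by Lemma 8 with $a=1$. Then
$$\Delta_p(x_J,h_J)\ge-\tfrac12\|h'\|_p^p,\qquad|\Delta_p(x_J,h_J)|\le H^{p_1-1}m\|h'\|_p.\tag{12}$$
Let $p\in R$. If $\|h'\|_p^p>4\|x'\|_p^p$, then $\Delta_p(x',h')>\frac12\|h'\|_p^p$, so $\Delta_p(x,h)>0$. The remaining $h'$ form a bounded set. On this set, for large $H$, the second bound in (12) is at most half the margin $\theta\|h'\|_p^p$ of Lemma 2(1). Hence $x$ is recovered on $R$.

By compactness, finitely many $h'$ witness that $x'$ is missed on $F$, with a uniform gap. By (12), they remain witnesses for large $H$.

(2) Given $A_J$, the components of the other columns in $\operatorname{range}A_J$ and in its orthogonal complement are independent. This gives the assertion about $A/J$. The norm of a row of $A_J^\dagger$ is the reciprocal of the distance from one column of $A_J$ to the span of the others. Hence each entry of $A_J^\dagger A_{J^c}$ is distributed as $G/\chi_{r+1}$, with independent numerator and denominator. Its modulus exceeds $\beta_I$ with probability $O(e^{-cr})$, and there are at most $n^2$ entries. □

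**Corollary 13.** *Let $A$ be Gaussian and $m/n\to\delta\in(0,1)$. There is $c=c(R,F,\delta)>0$ such that, with probability tending to $1$, some isolated $x$ with $\|x\|_0\le(1-c)m$ realizes $(R,F)$.*

*Proof.* Take $r=\lfloor\min\{m,n-m\}/C_2\rfloor$ and any fixed $J$ of size $m-r$. Theorem 10 applies to the $r\times(n-m+r)$ matrix $A/J$. Lemmas 12 and 2(2) then give an isolated $x$ with at most $m-r/2$ nonzeros. □

### 2.3. Superpolynomially Many Alternations

For a positive integer $d$, put
$$F_d=\{p\in I:2^{p+d}\in\mathbf Z\},\qquad R_d=\{p\in I:2^{p+d}\in\mathbf Z+\tfrac12\}.$$
These sets interlace, and each has $(2^{p_1}-2^{p_0})2^d+O(1)$ points. We first build a small system whose competing solutions encode the binary digits of $2^p$.

**Lemma 14.** *For all sufficiently large $d$ there are $y\in\mathbf R^{6d+9}$ and a subspace $N$ of dimension $2d+2$ such that*

*(1) for $p\in R_d$, $\Delta_p(y,u)>0$ for all nonzero $u\in N$;*

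*(2) for $p\in F_d$, $\Delta_p(y,u)\le-2^{-12d}$ for some $u\in N$ with $\|u\|_\infty\le2$.*

*Proof.* Put $\varepsilon=2^{-6d}$, $\gamma=2^{-9d}$, and $\eta=2^{-d-2}$. For $z=(z_0,\dots,z_d)$ and $w=(w_0,\dots,w_d)$, let $\tau=\sum_{i=1}^d2^{-i}z_i$. Define linear forms $c_0,c_1,c_2$ in $(z,w)$ by the polynomial identity
$$c_0+c_1\lambda+c_2\lambda^2=z_0\big((\lambda-1)^2-\eta^2\big)-2w_0(\lambda-1)+\sum_{i=1}^d2^{-i}w_i.\tag{13}$$
Let $X(z,w)$ have as coordinates the three numbers $2^j(1+\gamma c_j)$, $j=0,1,2$, and the pairs
$$\big(z_i+\nu\varepsilon w_i,\ \ 1-z_i+\nu\varepsilon(\tau-w_i)\big),\qquad0\le i\le d,\quad\nu\in\{-1,0,1\}.$$
This map is affine and injective. Write its image as $y+N$, where $y=X(0,0)$.

Firstly, consider the binary points. For $\beta\in\{0,1\}^{d+1}$, put $\tau_\beta=\sum_{i=1}^d2^{-i}\beta_i$ and $X_\beta=X(\beta,\tau_\beta\beta)$. At $X_\beta$, each pair consists of $0$ and $1+\nu\varepsilon\tau_\beta$, and (13) equals
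$$q_\beta(\lambda)=\big(\beta_0(\lambda-1)-\tau_\beta\big)^2-\beta_0\eta^2.$$
The terms linear in $\varepsilon$ cancel between $\nu=1$ and $\nu=-1$. So Taylor's formula gives, uniformly in $\beta$ and $p\in I$,
$$\|X_\beta\|_p^p-\|y\|_p^p=\gamma p\,q_\beta(2^p)+O(d\varepsilon^2+\gamma^2)=\gamma\big(p\,q_\beta(2^p)+o(\eta^2)\big).\tag{14}$$
If $p\in F_d$, choose $\beta_0=1$ and $\tau_\beta=2^p-1$. Then $q_\beta(2^p)=-\eta^2$, and $u=X_\beta-y$ proves (2). If $p\in R_d$, then $q_\beta(2^p)\ge3\eta^2$ for every $\beta\ne0$, so (14) is positive.

Secondly, we exclude all other points. Suppose that $X=X(z,w)$ satisfies $\|X\|_p^p\le\|y\|_p^p$. In each pair take the smaller modulus, and let $\mu$ be the largest of these numbers. Concavity gives
$$|a|^p+|a'|^p\ge|a+a'|^p+(2-2^p)\min\{|a|,|a'|\}^p.$$
Therefore
$$\|X\|_p^p\ge(d+1)\sum_{\nu=-1}^1|1+\nu\varepsilon\tau|^p+\sum_{j=0}^22^{jp}|1+\gamma c_j|^p+(2-2^{p_1})\mu^p,\tag{15}$$
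with equality at every $X_\beta$, including $X_0=y$.

Since $\|y\|_p^p\le3d+10$, every coordinate of $X$ has modulus at most $B=(3d+10)^{1/p_0}$. Thus $|z_i|$, $|\tau|$, and $\varepsilon|w_i|$ are at most $B$. Now (4) and (15) give $\mu^p=O(d\varepsilon B+\gamma B/\varepsilon)=o(1)$. In particular, $\mu\le1/10$ and $\varepsilon|\tau|\le1/10$ for large $d$.

Hence each of $z_i-\varepsilon w_i$, $z_i$, $z_i+\varepsilon w_i$ is within $1/5$ of $0$ or of $1$. These numbers form an arithmetic progression, so they are all close to the same $\beta_i\in\{0,1\}$. The small entries of the three pairs then give $|z_i-\beta_i|\le\mu$ and $\varepsilon|w_i-\beta_i\tau|\le\mu$. It follows that $|\tau-\tau_\beta|\le\mu$ and $|w_i-\beta_i\tau_\beta|\le2\mu/\varepsilon$. Comparing (15) at $X$ and at $X_\beta$, we obtain
$$\|X\|_p^p-\|X_\beta\|_p^p\ge(2-2^{p_1})\mu^p-O(d\varepsilon+\gamma/\varepsilon)\,\mu.$$
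The right side is positive unless $\mu=0$, in which case $X=X_\beta$. For $p\in R_d$, the positivity of (14) now forces $\beta=0$ and $X=y$. This proves (1). □

For a matrix with kernel $N$ and $n=6d+9$ columns, the optimal solution therefore changes at least $c\,2^{n/6}$ times as $p$ crosses $I$. We now show that a Gaussian matrix contains an accurate copy of this system.

**Theorem 15.** *Let $A$ be Gaussian, $m/n\to\delta\in(0,1)$, and $d=\lfloor n^{1/3}/\ln n\rfloor$. With probability tending to $1$, some isolated $x$ realizes $(R_d,F_d)$. In particular, as $p$ crosses $I$, the recovery of the unique sparsest solution is lost and regained at least $c\,2^{n^{1/3}/\ln n}$ times, where $c>0$ depends only on $I$.*

*Proof.* Take $y,N$ from Lemma 14, and let $T$ consist of the first $t=6d+9$ indices. Put
$$D=2d+2,\qquad s=400t,\qquad r=\lceil100s\ln(en)\rceil,\qquad\rho=2^{-13d/p_0}.$$
Then (9) holds, $r/\ln n\to\infty$, and both $r^2d$ and $rd^2$ are $o(n)$. Let $W$ be the $m\times D$ Gaussian matrix that represents $A_T$ on an orthonormal basis of $N$.

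Greedy packing gives a constant $c_0>0$ and a family $\mathcal J$ of at least $e^{c_0n}$ subsets of $T^c$, each of size $m-r$, with $|J\setminus J'|\ge c_0n$ for distinct members. For $J\in\mathcal J$, let $\mathcal E_J$ be the event that $U_J^TW$ has Frobenius norm at most $\rho$. Let $Z$ count the events that occur.

Firstly, we estimate the mean of $Z$. The matrix $U_J^TW$ is an $r\times D$ Gaussian matrix, so
$$q:=\mathbf P(\mathcal E_J)\ge\Big(\frac{\rho}{3\sqrt{rD}}\Big)^{rD}=e^{-O(rd^2)}=e^{-o(n)}.$$
Hence $\mathbf EZ\to\infty$.

Secondly, we estimate its second moment. Let $J\ne J'$, and let $\Omega$ be the Gram determinant of the $2r$ columns of $U_J$ and $U_{J'}$. Given $A_{T^c}$, the joint density of $(U_J^TW,U_{J'}^TW)$ is at most $(2\pi)^{-rD}\Omega^{-D/2}$. Each marginal density is at least $(2\pi)^{-rD/2}e^{-\rho^2/2}$ on the ball of radius $\rho$. Thus
$$\mathbf P(\mathcal E_J\cap\mathcal E_{J'})\le e^{\rho^2}q^2\,\mathbf E\,\Omega^{-(d+1)}.$$

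Given $A_{J\cap J'}$, the ranges of $U_J$ and $U_{J'}$ are independent uniform $r$-dimensional subspaces of a space of dimension $\ell=r+|J\setminus J'|\ge c_0n$. Generate the second by successive uniform orthonormal vectors. Then $\Omega$ is the product of their squared distances to the span of $U_J$ and the preceding vectors. These factors are independent, with laws $\mathrm{Beta}(a_i,r/2)$, where $a_i=(\ell-r-i+1)/2$. This is Wilks' classical factorization [19]. Consequently,
$$\mathbf E\,\Omega^{-(d+1)}=\prod_{i=1}^r\prod_{j=1}^{d+1}\Big(1+\frac{r/2}{a_i-j}\Big)=e^{O(r^2d/n)}=1+o(1).$$
So $\mathbf EZ^2\le\mathbf EZ+(1+o(1))(\mathbf EZ)^2$. By Chebyshev's inequality, $Z\ge\mathbf EZ/2$ with probability tending to $1$.

Thirdly, we select $J$. Write $A'=r^{-1/2}(A/J)$ and $Q=(T\cup J)^c$. Call $J$ *good* if

* $J$ is admissible;
* $A'_Q$ is $s$-bounded, and its $r$ singular values are at least $1$;
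* the conclusion of Lemma 9 holds with $V=A'_TN$, $B=A'_Q$, and $\Gamma=A'_T|_{N^\perp}$.

The event $\mathcal E_J$ depends only on $A'_T|_N$. By Lemma 12(2), this restriction is independent of $A'_Q$, $A'_T|_{N^\perp}$, and admissibility, taken together. Lemmas 1(1), 9, and 12(2) therefore show that $J$ is good with conditional probability $1-o(1)$ given $\mathcal E_J$, uniformly in $J$. The expected number of sets that satisfy $\mathcal E_J$ but are not good is thus $o(\mathbf EZ)$. By Markov's inequality, with probability tending to $1$, some good $J$ satisfies $\mathcal E_J$.

Fix such a $J$, and put $x'_T=y$ and $x'_Q=0$. For $p\in R_d$, Lemma 14(1) and Lemma 2(1), applied to a matrix with kernel $N$, give a positive margin on $N$. Lemma 9 then shows that $x'$ is recovered for $A'$.

For $p\in F_d$, take $u$ from Lemma 14(2). Then $\|A'_Tu\|_2\le2\rho\sqrt{t/r}\le\rho$. So there is $w$ with $A'_Qw=-A'_Tu$ and $\|w\|_2\le\rho$. For large $n$,
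$$\Delta_p\big(x',(u,w)\big)\le-2^{-12d}+n\rho^{p_0}=-2^{-12d}+n2^{-13d}<0.$$
Thus $x'$ realizes $(R_d,F_d)$ for $A/J$. Lemma 12(1) extends it to a vector for $A$ with at most $m-r+t<m$ nonzeros, and Lemma 2(2) makes this vector isolated. □

## 3. Conclusion

Recovery of all $k$-sparse vectors is monotone in $p$, but recovery of a single vector obeys no such rule, even for Gaussian matrices. When $n/m$ and $m/\ln(en/m)$ are large, any pattern of success and failure on disjoint compact subsets of $(0,1)$ occurs at the optimal order of sparsity $m/\ln(en/m)$. The pattern may be placed arbitrarily near $0$, so the constant $\gamma(A,b)$ of [1] cannot be replaced by an absolute constant for Gaussian matrices. At every fixed ratio $m/n\in(0,1)$, the number of alternations can be superpolynomial.

These results for standard Gaussian matrices use signals that depend on the matrix. For independent signals, we obtained arbitrary transition shapes when $m/n$ is close to $1$ and the amplitudes are nearly Gaussian. We also obtained arbitrary patterns in the sparse regime after a rank-one change of the row covariance. We make no claim about exactly Gaussian amplitudes, about independent signals with a standard Gaussian matrix at small $m/n$, or about the local minimizers found by particular algorithms.
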